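\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Var}{Var}

\title{Tracking the Best Expert without Estimating Variances\\ or Predicting Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei, Hong and Lu determined the minimax dynamic regret of the bandit and experts problems in terms of the total variance $\Lambda$ of the losses and either the number $\Gamma$ of stationary pieces or the total drift $V$. We give a short, self-contained proof of their characterization. For bandits, we use an index defined by a product of linear factors, whose analysis needs only Ville's inequality and the estimate $\ln(1+x)\ge x-x^2$. The same estimate gives their parameter-free bounds. With full information and known parameters, plain gradient descent with a fixed step size is already optimal, and one construction gives both matching lower bounds. All of their rates are recovered, with the same or a better dependence on the number of arms.
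\end{abstract}

\section{Introduction}

A learner who repeatedly chooses among $K$ actions can be misled by past losses for two reasons: the losses are noisy, and their means may have moved. The first calls for a long memory and the second for a short one. Dynamic regret, which compares the learner with the best action of each step, measures the cost of this conflict over $T$ steps.

Wei, Hong and Lu \cite{WHL} separated the two effects. They measure noise by the total variance $\Lambda$, and movement by the number $\Gamma$ of stationary pieces or by the total drift $V$. Their main result is that the minimax regret has the following orders, up to logarithms and factors depending on $K$:
\begin{equation}\label{eq:main}
\begin{array}{lcc}
 & \text{switching} & \text{drifting}\\[2pt]
\text{full information}\quad & \sqrt{\Gamma\Lambda}+\Gamma & \sqrt[3]{\Lambda VT}+V\\[2pt]
\text{bandit} & \sqrt{\Gamma T} & \quad\sqrt[3]{\Lambda VT}+\sqrt{VT}.
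\end{array}
\end{equation}
The upper bound of about $\sqrt{\Gamma T}$ was already known \cite{ACFS,GM}. The other three upper bounds and the four lower bounds are proved in \cite{WHL}. The algorithms there either estimate variances or predict the next loss vector. In this paper we prove these seven bounds without doing either.

\paragraph{Related Works.}
The bandit algorithm of \cite{WHL} restarts periodically, as in \cite{BGZ}. Its analysis invokes the empirical Bernstein inequality \cite{MP}, compares empirical and true variances under drift, and sums the confidence widths. The closest later work is that of Zhang \cite{Zhang}, who determines the bandit rate within a logarithmic factor for all variance and drift budgets, including its dependence on $K$. For $V\ge1$, Zhang obtains the upper bound by restarting an adversarial bandit algorithm and citing one of Ito's hybrid regret bounds (see \cite{Ito1,Ito2}); a separate empirical-variance analysis is also given. For full information, \cite{WHL} builds on optimistic gradient descent \cite{Chiang}, adaptive step sizes \cite{Jad}, and an optimistic version of Adapt-ML-Prod \cite{GSE} that solves a fixed-point equation at every step. Extensions to smooth convex losses \cite{Sachs,Chen} also use optimistic updates.

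Our tools are borrowed. Confidence bounds obtained from products of the form $\prod(1+\eta(X-m))$ are known as betting bounds \cite{WR,OJ}, and with $\eta$ optimized these products underlie the bandit algorithms of \cite{HT,Cappe,AJK}. The estimate $\ln(1+x)\ge x-x^2$ is the basis of Prod \cite{CMS}. Absorbing a second-order term into the regret is familiar from \cite{GSE,KGE}, and Srikanth and Aggarwal \cite{SA} recently did so for sleeping Prod under drift with squared losses. Separating noise from mean in the analysis of gradient descent \cite{Zink} is standard in smooth stochastic optimization \cite{Lan}.

\paragraph{Our Results.}
The contribution is a simpler proof, resting on three observations.

First, in the bandit setting, a betting bound never has to be converted into a confidence width. The index rule keeps the product of every arm small at one common value of $m$. Multiplying these $K$ products and taking a logarithm bounds the regret directly, and the variance enters only through a second moment at the end. The same calculation handles unknown parameters under full information.

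Second, with full information and known parameters, the term that optimistic updates are meant to cancel is already at most $V$, by summation by parts. One inequality for ordinary gradient descent therefore covers both switching and drifting distributions.

Third, a random sign with bias $1/\sqrt b$ is hard to predict for $b$ steps, and it has no variance when $b=1$. Hence one family of environments gives both terms of both full-information lower bounds. For the bandit lower bound we keep the construction of \cite{WHL} and only replace its case analysis by an average.

The statement (\ref{eq:main}) concerns achievable regret, and our algorithms differ from those of \cite{WHL}, although they receive the same information. We do not reanalyze their algorithms or reprove their auxiliary adversarial bound \cite[Theorem 3.4]{WHL}, which is no longer needed. Appendix~\ref{app:table} compares the bounds.

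\section{Preliminaries}

Let $K,T\ge2$, write $[K]=\{1,\dots,K\}$, and let $e_k$ be the $k$th unit vector. The loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ are independent, with distributions fixed in advance. Put $\mu_t=\E[\ell_t]$, $\mu_t^*=\min_i\mu_{t,i}$ and $\sigma_t^2=\E\|\ell_t-\mu_t\|_2^2$. At step $t$ the learner picks an arm $a_t$, possibly by sampling from a distribution $p_t$. It then sees $\ell_t$ (full information) or only $\ell_{t,a_t}$ (bandit). Its regret is
\[
R=\sum_{t=1}^T\E[\mu_{t,a_t}-\mu_t^*].
\]
As in \cite{WHL}, we set $\mu_0=0$ and constrain the environment by
\[
1+\big|\{t\ge2:\mu_t\ne\mu_{t-1}\}\big|\le\Gamma,\qquad
\sum_{t=1}^T\|\mu_t-\mu_{t-1}\|_\infty\le V,\qquad
\sum_{t=1}^T\sigma_t^2\le\Lambda .
\]
Here $\Gamma\in[T]$, $0<V\le T$ and $\Lambda\ge0$. \emph{Switching} distributions satisfy the first and third constraints, and \emph{drifting} distributions the second and third. The first constraint implies the second with $V=\Gamma$. The second forces all means to be at most $V$, so every algorithm has $R\le\min\{T,VT\}$. The notations $\cO$ and $\Omega$ hide absolute constants, and $\tilde\cO$ also hides logarithms.

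Our upper bounds are proved by cutting time into intervals. For an interval $\I$, let $\theta_\I=\min_i\max_{t\in\I}\mu_{t,i}$ and let $k_\I$ be an arm attaining the minimum. For $t\in\I$,
\[
\mu_t^*\le\mu_{t,k_\I}\le\theta_\I\le\mu_t^*+\sum_{s\in\I}\|\mu_s-\mu_{s-1}\|_\infty,
\]
where the last inequality follows by taking $i$ to be the best arm at step $t$. For a partition of $[T]$ into $N$ intervals, put $D=\sum_\I\sum_{t\in\I}(\theta_\I-\mu_t^*)$. The partition into stationary pieces has
\begin{equation}\label{eq:switch}
N\le\Gamma,\qquad D=0.
\end{equation}
Given a target regret $G\in[V,VT]$, the partition into intervals of length $B=\lceil G/V\rceil$, with the last possibly shorter, has
\begin{equation}\label{eq:drift}
N=\lceil T/B\rceil\le 2VT/G,\qquad D\le BV\le2G.
\end{equation}

Finally, we record two elementary facts. The first is Markov's inequality for a process stopped when it first exceeds $c$.

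\begin{theorem}[Ville \cite{Ville}]\label{thm:ville}
If $M_0=1,M_1,\dots,M_n$ is a nonnegative supermartingale, then $\Pr[\max_jM_j>c]\le1/c$ for every $c>0$.
\end{theorem}

\begin{lemma}\label{lem:log}
Let $X\in[-1,1]$ be a random variable with mean $\rho-d$, where $\rho,d\in[0,1]$. For $0<\eta\le1/2$,
\[
\rho\le\frac2\eta\,\E\ln(1+\eta X)+2\eta\Var X+3d.
\]
\end{lemma}
\begin{proof}
We have $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\eta(\rho-d)^2\le(\rho+d)/2$. Therefore
\[
\frac1\eta\,\E\ln(1+\eta X)\ge\rho-d-\eta(\rho-d)^2-\eta\Var X\ge\frac\rho2-\frac{3d}2-\eta\Var X.\qedhere
\]
\end{proof}

\section{Algorithms}

This section gives the upper bounds. Subsections~\ref{sec:bandit} and~\ref{sec:gd} assume known parameters and treat bandit and full-information feedback in turn. Subsection~\ref{sec:free} removes this assumption under full information.

\subsection{Parameter-Dependent Bandit Algorithm}\label{sec:bandit}

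For drifting distributions, set
\begin{equation}\label{eq:tune}
A=K\ln(3T),\quad G=\sqrt[3]{A\Lambda VT}+\sqrt{AVT},\quad B=\lceil G/V\rceil,\quad \eta=\frac{AVT}{2G^2}\le\frac12 .
\end{equation}
Algorithm~\ref{alg:bandit} keeps a function $W_i$ on $[0,1]$ for each arm $i$. One may read $W_i(m)$ as the wealth of a gambler who bets that the losses of arm $i$ exceed $m$. Each factor of $W_i$ lies in $[1/2,3/2]$, decreases in $m$, and is at most $1$ at $m=1$. So the index $U_i$ is well defined, and for $m\in[0,1]$,
\begin{equation}\label{eq:index}
U_i\le m\iff W_i(m)\le T.
\end{equation}

\begin{algorithm}[ht]
\caption{Restarted betting index}\label{alg:bandit}
\begin{algorithmic}
\FOR{each consecutive interval $\I$ of $B$ steps (the last possibly shorter)}
\STATE Set $W_i\equiv1$ for every arm $i$.
\FOR{$t\in\I$}
\STATE Play an arm $a_t$ minimizing $U_i=\min\{m\in[0,1]:W_i(m)\le T\}$, breaking ties by label.
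\STATE Multiply $W_{a_t}(m)$ by $1+\eta(\ell_{t,a_t}-m)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next theorem, proved in Appendix~\ref{app:bandit}, implies the bound of \cite[Theorem 3.1]{WHL}. It has $K$ in place of $K^2$ under the cube root, an improvement already obtained in \cite{Zhang}.

\begin{theorem}\label{thm:bandit}
For drifting distributions, Algorithm~\ref{alg:bandit} with the parameters (\ref{eq:tune}) has regret at most $15G=\tilde\cO(\sqrt[3]{K\Lambda VT}+\sqrt{KVT})$.
\end{theorem}

\subsection{Parameter-Dependent Full-Information Algorithm}\label{sec:gd}

Algorithm~\ref{alg:gd} is online gradient descent \cite{Zink}, with a fixed step size and no restarts.

\begin{algorithm}[ht]
\caption{Gradient descent}\label{alg:gd}
\begin{algorithmic}
\STATE Let $p_1$ be any distribution on $[K]$.
\FOR{$t=1,\dots,T$}
\STATE Play $p_t$, and let $p_{t+1}$ be the Euclidean projection of $p_t-\eta\ell_t$ onto the probability simplex.
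\ENDFOR
\end{algorithmic}
\end{algorithm}

Its guarantee, proved in Appendix~\ref{app:gd}, gives the bounds of \cite[Theorems 3.2 and 3.3]{WHL} without their factors of $\sqrt K$.

\begin{theorem}\label{thm:gd}
For switching distributions, let $G=\sqrt{\Gamma\Lambda}+\Gamma$; then Algorithm~\ref{alg:gd} with $\eta=\Gamma/G$ has regret at most $3G$. For drifting distributions, let $G=\sqrt[3]{\Lambda VT}+V$; then with $\eta=VT/G^2$ it has regret at most $6G$.
\end{theorem}

\subsection{Parameter-Free Full-Information Algorithm}\label{sec:free}

When only $K$ and $T$ are known, we keep a Prod weight for each arm and each rate in $\cH=\{2^{-j}:1\le j\le\lceil\log_2T\rceil\}$, and mix the rates as in \cite{KE}. Every weight also receives one extra unit per step. This has the effect of waking a new sleeping expert \cite{GSE}, in the spirit of fixed share \cite{HW}.

\begin{algorithm}[ht]
\caption{Prod with replenished weights}\label{alg:free}
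\begin{algorithmic}
\STATE Set $w_1(k,\eta)=1$ for all $k\in[K]$ and $\eta\in\cH$.
\FOR{$t=1,\dots,T$}
\STATE Play $p_t$ with $p_{t,k}\propto\sum_{\eta\in\cH}\eta\,w_t(k,\eta)$, and let $r_{t,k}=\langle p_t-e_k,\ell_t\rangle$.
\STATE Set $w_{t+1}(k,\eta)=w_t(k,\eta)(1+\eta r_{t,k})+1$ for all $k$ and $\eta$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Appendix~\ref{app:free} we recover the bounds of \cite[Theorem 3.5]{WHL}, with explicit logarithms.

\begin{theorem}\label{thm:free}
Let $L=\ln(KT^2)$. The regret of Algorithm~\ref{alg:free} is at most $8(\sqrt{L\Gamma\Lambda}+L\Gamma)$ for switching distributions, and at most $18(\sqrt[3]{L\Lambda VT}+\sqrt{LVT})$ for drifting distributions.
\end{theorem}

\section{Lower Bounds}

We now prove the four lower bounds in (\ref{eq:main}), which are Theorems 4.1--4.3 of \cite{WHL}, for every $K\ge2$. Each proof draws an environment at random from a family that obeys the constraints. A lower bound on the average regret then holds for some member of the family.

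We state the parameter ranges, which \cite{WHL} leaves implicit. Up to constants, they are the ranges in which the two-armed constructions of \cite{WHL} obey the constraints. Some restriction is necessary: always $R\le\min\{T,VT\}$, and the bandit bound $\Omega(\sqrt{VT})$ can fail when $V\ll1$ \cite{Zhang}.

\subsection{Switching Distributions}

A bandit algorithm must either keep testing a bad arm or risk missing its improvement. The construction below is that of \cite{WHL}, who relate it to \cite{DGS}.

\begin{theorem}\label{thm:low-bandit}
For $2\le\Gamma\le T$, every bandit algorithm has regret $\Omega(\sqrt{\Gamma T})$ on some deterministic loss sequence with at most $\Gamma$ stationary pieces and drift at most $\Gamma/2$.
\end{theorem}
\begin{proof}
Let $n=\lfloor\Gamma/2\rfloor$ and $b=\lfloor\sqrt{T/n}\rfloor$. Take $n$ intervals, each made of $b$ blocks of $b$ steps. Leftover steps repeat the last loss vector. All arms except arm~1 always have loss $1/4$. In each interval, independently, arm~1 has loss $1/2$ throughout with probability $1/2$. Otherwise its loss is $1/2$ before a uniformly chosen block, and $0$ from that block to the end of the interval. There are at most $2n\le\Gamma$ pieces, and each adds at most $1/2$ to the drift.

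Consider one interval, and condition on the earlier ones and on the algorithm's random bits. Let $m$ be the number of blocks in which the algorithm would play arm~1 if there were no drop. Without a drop, it pays at least $m/4$. If the drop comes at one of the other $b-m$ blocks, the run is unchanged up to the end of that block, and it pays $b/4$ there. Its expected regret in the interval is thus at least
\[
\frac12\cdot\frac m4+\frac12\cdot\frac{b-m}b\cdot\frac b4=\frac b8 .
\]
The total is at least $nb/8=\Omega(\sqrt{\Gamma T})$.
\end{proof}

Both full-information bounds come from the next lemma. Its proof is Le Cam's two-point method (see \cite[Chapter 2]{Tsy}), repeated over intervals as in \cite{BGZ,WHL}.

\begin{lemma}\label{lem:low}
Let $n,b$ be positive integers with $nb\le T$, and let $0<h\le1/2$. Every full-information algorithm has regret at least $nh\sqrt b/8$ in some environment with at most $n$ stationary pieces, total variance $n(b-1)h^2$, and drift at most $h+2nh/\sqrt b$.
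\end{lemma}
\begin{proof}
Let $\epsilon=1/\sqrt b$. For each of $n$ intervals of length $b$, draw a fresh uniform sign $s$. In that interval arm~1 has loss $h(1+z_t)$, where the $z_t\in\{-1,1\}$ are independent with mean $s\epsilon$, and all other arms have loss $h$. Leftover steps repeat the last mean vector without noise. Each of the first $nb$ steps has variance $h^2(1-1/b)$. The first step adds at most $h+h\epsilon$ to the drift, and each of the $n-1$ boundaries at most $2h\epsilon$. So the environment has the stated parameters.

Choosing whether to play arm~1 amounts to guessing $s$, and a wrong guess costs $h\epsilon$. After $m$ steps of an interval, the only information about $s$ is the vector $z\in\{-1,1\}^m$ seen in it, whose law is $P_s(z)=\prod_j(1+s\epsilon z_j)/2$. Since $P_+(z)P_-(z)=4^{-m}(1-\epsilon^2)^m$, the Cauchy--Schwarz inequality gives
\[
1-\frac mb\le(1-\epsilon^2)^m=\Big(\sum_z\sqrt{P_+P_-}\Big)^2\le\sum_z\max\{P_+,P_-\}\sum_z\min\{P_+,P_-\}\le2\sum_z\min\{P_+,P_-\}.
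\]
Any guess is wrong with probability at least $\frac12\sum_z\min\{P_+,P_-\}\ge\frac14(1-m/b)$. Summing over $m=0,\dots,b-1$ gives at least $b/8$ expected mistakes per interval, and so regret at least $nh\epsilon b/8$.
\end{proof}

\begin{theorem}\label{thm:low-switch}
For switching distributions with $\Lambda\le T$, every full-information algorithm has worst-case regret $\Omega(\sqrt{\Gamma\Lambda}+\Gamma)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:low} with $n=\Gamma$, $b=\max\{1,\lfloor\Lambda/\Gamma\rfloor\}$ and $h=1/2$. Then $nb\le T$, the variance is at most $\Lambda$, and the regret is at least $\Gamma\sqrt b/16$, where $b\ge\max\{1,\Lambda/(2\Gamma)\}$.
\end{proof}

\subsection{Drifting Distributions}

No further construction is needed. Note that for $V\ge1$ the condition below is just $\Lambda\le T$.

\begin{theorem}\label{thm:low-drift}
For drifting distributions with $\Lambda\le\min\{1,V^2\}\,T$, every full-information algorithm has worst-case regret $\Omega(\sqrt[3]{\Lambda VT}+V)$. If also $V\ge1$, every bandit algorithm has worst-case regret $\Omega(\sqrt[3]{\Lambda VT}+\sqrt{VT})$.
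\end{theorem}
\begin{proof}
Let $x=\sqrt[3]{\Lambda T/V^2}\le T^{2/3}$, and apply Lemma~\ref{lem:low} with
\[
b=\max\{1,\lfloor x\rfloor\},\qquad n=\lfloor T/b\rfloor\ge\frac T{2b},\qquad h=\frac{Vb^{3/2}}{4T}\le\frac V4 .
\]
If $b=1$, then $h\le1/4$ and the variance is zero. Otherwise $b\le x$, so $h\le\frac14\sqrt{\Lambda/T}\le1/4$ and the variance is at most $Th^2\le\Lambda$. The drift is at most $V/4+V/2$. The regret is at least $Vb/64$, and $Vb\ge\max\{V,\frac12\sqrt[3]{\Lambda VT}\}$.

This bound also applies to bandit algorithms. For $V\ge1$, Theorem~\ref{thm:low-bandit} with $\Gamma=\min\{\lfloor2V\rfloor,T\}$ gives them the further bound $\Omega(\sqrt{VT})$. The larger of the two bounds is at least half their sum.
\end{proof}

\appendix

\section{Comparison of Regret Bounds}\label{app:table}

Table~\ref{tab} sets the upper bounds side by side. The lower bounds are those of (\ref{eq:main}) in both papers.

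\begin{table}[ht]
\centering\small
\caption{Upper bounds, omitting constants and, in the last three rows, logarithms.}\label{tab}
\begin{tabular}{llll}
\toprule
Feedback & Distributions & Wei, Hong and Lu \cite{WHL} & This paper\\
\midrule
Full & Switching & $\sqrt{\Gamma\Lambda}+\sqrt K\,\Gamma$ & $\sqrt{\Gamma\Lambda}+\Gamma$\\
Full & Drifting & $\sqrt[3]{\Lambda VT}+\sqrt K\,V$ & $\sqrt[3]{\Lambda VT}+V$\\
Bandit & Drifting & $\sqrt[3]{K^2\Lambda VT}+\sqrt{KVT}$ & $\sqrt[3]{K\Lambda VT}+\sqrt{KVT}$\\
Full, parameter-free & Switching & $\sqrt{\Gamma\Lambda}+\Gamma$ & $\sqrt{\Gamma\Lambda}+\Gamma$\\
Full, parameter-free & Drifting & $\sqrt[3]{\Lambda VT}+\sqrt{VT}$ & $\sqrt[3]{\Lambda VT}+\sqrt{VT}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of Theorem~\ref{thm:bandit}}\label{app:bandit}

Fix one of the algorithm's intervals $\I$. Write $\theta=\theta_\I$, $k=k_\I$ and $X_t=\ell_{t,a_t}-\theta$. The past determines $a_t$, and $\mu_{t,k}\le\theta$ throughout $\I$, so $W_k(\theta)$ is a nonnegative supermartingale starting at $1$. By Theorem~\ref{thm:ville}, with probability at least $1-1/T$ it never exceeds $T$.

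On this event, (\ref{eq:index}) gives $U_{a_t}\le U_k\le\theta$, and hence $W_{a_t}(\theta)\le T$, before every step. Thus an arm is played only while its wealth at $\theta$ is at most $T$, and no such wealth ever exceeds $3T/2$. At the end of the interval,
\[
\prod_{t\in\I}(1+\eta X_t)=\prod_{i=1}^KW_i(\theta)\le(3T/2)^K.
\]
Off this event, the logarithm of the left side is still at most $T/2$. Therefore
\[
\E\sum_{t\in\I}\ln(1+\eta X_t)\le K\ln(3T/2)+\tfrac12\le A.
\]

Given the past, $X_t$ has variance at most $\sigma_t^2$ and mean $\rho-d$, where $\rho=\mu_{t,a_t}-\mu_t^*$ and $d=\theta-\mu_t^*$ lie in $[0,1]$. Apply Lemma~\ref{lem:log} conditionally, take expectations, and sum over all steps of all $N$ intervals:
\[
R\le\frac{2NA}\eta+2\eta\Lambda+3D.
\]
We have $G\ge\sqrt{VT}\ge V$, and we may assume $G\le VT$ because $R\le VT$. By (\ref{eq:drift}), (\ref{eq:tune}) and $A\Lambda VT\le G^3$, the three terms are at most $8G$, $G$ and $6G$. \qed

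\section{Proof of Theorem~\ref{thm:gd}}\label{app:gd}

For any distribution $u$, the projection satisfies $\langle p_t-\eta\ell_t-p_{t+1},\,u-p_{t+1}\rangle\le0$, that is,
\[
\langle\ell_t,p_{t+1}-u\rangle\le\frac{\|p_t-u\|_2^2-\|p_{t+1}-u\|_2^2-\|p_t-p_{t+1}\|_2^2}{2\eta}.
\]
Also $\langle\ell_t-\mu_t,p_t-p_{t+1}\rangle\le\frac\eta2\|\ell_t-\mu_t\|_2^2+\frac1{2\eta}\|p_t-p_{t+1}\|_2^2$. Adding the two inequalities gives
\[
\langle\ell_t,p_t-u\rangle\le\frac{\|p_t-u\|_2^2-\|p_{t+1}-u\|_2^2}{2\eta}+\frac\eta2\|\ell_t-\mu_t\|_2^2+\langle\mu_t,p_t-p_{t+1}\rangle.
\]
Take any partition, put $u=e_{k_\I}$ on each interval $\I$, and sum over $t$. Since $p_t$ is independent of $\ell_t$ and $\mu_{t,k_\I}\le\theta_\I$, the left side has expectation at least $R-D$. The first term on the right telescopes to at most $1/\eta$ per interval, as the simplex has squared diameter $2$. The last term sums to
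\[
\sum_{t=1}^T\langle\mu_t-\mu_{t-1},p_t\rangle-\langle\mu_T,p_{T+1}\rangle\le V.
\]
Hence
\[
R\le\frac N\eta+\frac{\eta\Lambda}2+V+D.
\]
For switching distributions, take $V=\Gamma$ and use (\ref{eq:switch}) to get $R\le G+G/2+G$. For drifting distributions, we may assume $G\le VT$, and (\ref{eq:drift}) gives $R\le2G+G/2+G+2G$. \qed

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

The sum $\sum_{k,\eta}\eta\,w_t(k,\eta)\,r_{t,k}$ is a multiple of $\sum_kp_{t,k}r_{t,k}=0$, so the total weight grows by exactly $K|\cH|$ per step. Every weight therefore lies between $1$ and $K|\cH|(T+1)\le KT^2$. Since $1+\eta r_{t,k}\le w_{t+1}(k,\eta)/w_t(k,\eta)$, telescoping gives
\[
\sum_{t\in\I}\ln(1+\eta r_{t,k})\le L
\]
for every interval $\I$, arm $k$ and rate $\eta\in\cH$.

Take $k=k_\I$. Given the past, $r_{t,k}$ has variance at most $\|p_t-e_k\|_2^2\,\sigma_t^2\le2\sigma_t^2$. Its mean is $\rho-d$, where $\rho=\langle p_t,\mu_t\rangle-\mu_t^*$ and $d=\mu_{t,k}-\mu_t^*\le\theta_\I-\mu_t^*$. So Lemma~\ref{lem:log} gives $R\le2NL/\eta+4\eta\Lambda+3D$ for every partition and every $\eta\in\cH$. For any $\eta\in[1/(2T),1/2]$, the set $\cH$ has a point in $[\eta,2\eta]$, and hence
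\begin{equation}\label{eq:free}
R\le\frac{2NL}\eta+8\eta\Lambda+3D.
\end{equation}

For switching distributions, let $G=\sqrt{L\Gamma\Lambda}+L\Gamma$, which we may assume is at most $T$. Then $\eta=L\Gamma/(2G)$ lies in $[1/(2T),1/2]$, and (\ref{eq:switch}) and (\ref{eq:free}) give $R\le4G+4G$.

For drifting distributions, let $G=\sqrt[3]{L\Lambda VT}+\sqrt{LVT}\ge V$, which we may assume is at most $\min\{T,VT\}$. Then $\eta=LVT/(2G^2)$ lies in the same range, and (\ref{eq:drift}) and (\ref{eq:free}) give $R\le8G+4G+6G$. \qed

\end{document}
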